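# A Short Proof of the Optimal Payment Theorem for Mobility Aware Routing in Mobile Ad hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing auction of Khaledi, Khaledi and Rabiee, each route privately knows its forwarding cost and its path duration. Types are finite, costs are unit spaced, and overstating the duration is assumed to be unprofitable. Their main theorem gives the cheapest incentive compatible and individually rational payments for a monotonic allocation rule. Its original proof reduces the constraints to local ones and then computes longest paths by induction on a grid. Shorter known arguments still distinguish the direction of a cost misreport and correct the two coordinates in turn. In this paper, we write the payment as a sum of winning probabilities, so that one termwise estimate verifies every incentive constraint. A standard telescoping step gives minimality. For independent, identically distributed types with full support and a monotone hazard rate, we also recover the optimality of the whole auction among truthful, individually rational mechanisms that always select one route.

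**Index Terms:** Mobile ad hoc networks, routing, optimal auctions, incentive compatibility.

## 1 Introduction

A Mobile Ad hoc Network (MANET) delivers packets through its own moving nodes. Forwarding consumes resources, so selfish nodes have to be paid for it. Movement breaks links, so the lifetime of a route matters along with its cost. The destination, which must choose a route, knows neither quantity in advance.

Khaledi, Khaledi and Rabiee [1] address this problem with an auction in which each route bids a cost $c$ and a duration $d$. Let $a_{c,d}$ be the probability that this bid wins, and suppose that cheaper and longer lasting routes win at least as often. Suppose also that costs are consecutive integers and that overstating the duration brings no profit. Their main result [1, Theorem 2] states that the optimal expected payment is

$$p^*_{c,d}=c\,a_{c,d}+\sum_{k=c+1}^{c_{\max}}a_{k,d}. \tag{1}$$

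Most of the work in [1] arises because a route can lie in either coordinate or in both. Five kinds of misreport are reduced to three kinds of adjacent constraints. These are encoded in a graph, whose longest paths are found by induction with the support of two appendices.

We show that the kinds of misreport need not be distinguished. First, we read the product $c\,a_{c,d}$ in (1) as $c$ further terms of the sum, and obtain all incentive constraints from one estimate. This step is our simplification. Second, we combine it with the usual telescoping bound to prove the payment theorem in full. Third, for completeness, we derive the optimal allocation rule by Myerson's argument [2], under the distributional assumptions of [1] and the requirement that one route is always selected. The proofs use only finite sums and invoke no outside result. The separate profit sharing game of [1] is not considered here.

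Section 2 compares the existing proof techniques, and Section 3 fixes the model. Section 4 contains the proofs. Section 5 gives a small example, and Section 6 concludes.

## 2 Related Work

Formula (1) is a discrete procurement version of the payment rule of Myerson [2]. Proofs of such formulas fall into three categories.

The first category uses *networks*. Malakhov and Vohra [3] interpret the incentive constraints as a path problem on a lattice, and [1] follows their method.

The second category uses *duality*. Cai, Devanur and Weinberg [4] obtain virtual values from a Lagrangian dual. Giannakopoulos and Hahn [5] treat discrete one-dimensional types by passing to local constraints and then through a chain of linear programs.

The third category *verifies the formula directly*, as Myerson did. Elkind [6] adapts this approach to finite supports. Iyengar and Kumar [7] and Gujar and Narahari [8] apply it to suppliers with a private cost and a capacity that cannot be overstated. Abhishek and Hajek [9] treat single-minded buyers with finitely many values, checking the bundle and then the value.

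The shortest earlier argument we know, and the closest to ours, is the direct verification in [8, Theorem 3.1]. In the present discrete setting it runs as follows. Put $U_{c,d}=\sum_{k>c}a_{k,d}$. For a true type $(c,d)$ and a report $(c',d')$, one computes

$$U_{c,d'}-(p^*_{c',d'}-c\,a_{c',d'})=
\begin{cases}
\sum_{k=c+1}^{c'}(a_{k,d'}-a_{c',d'}), & c'\ge c,\\[3pt]
\sum_{k=c'+1}^{c}(a_{c',d'}-a_{k,d'}), & c'<c.
\end{cases}$$

One checks the sign in each case, and then passes from the intermediate type $(c,d')$ to the true type by showing $U_{c,d'}\le U_{c,d}$. With continuous costs an oriented integral expresses both cases, though its sign must still be checked in both orientations.

Table 1 records which of the following steps a representative proof in each category uses:

- *Local Reduction (LR)*: the constraints are reduced to those between adjacent types.
- *Graph or Dual (GD)*: an auxiliary path problem or dual program is solved.
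- *Sign Cases (SC)*: overbidding and underbidding are checked separately.
- *Intermediate Type (IT)*: a joint misreport is corrected one coordinate at a time.

**Table 1.** Steps used to establish the payment formula.

| Category | Proof | LR | GD | SC | IT |
|---|---|---|---|---|---|
| Network | [1] | yes | yes | yes | yes |
| Duality | [5], one-dimensional | yes | yes | yes | n/a |
| Direct | [8], adapted as above | no | no | yes | yes |
| Direct | This paper | no | no | no | no |

Our estimate has familiar roots. Viewing a payment as an area determined by the allocation curve is standard [10], [11], and for a fixed duration the estimate is a discrete form of Young's inequality [12]. Our contribution is to write each column of that area as the winning probability of a single type. The partial order on types then handles both coordinates at once, and the reported cost is never compared with the true one. The saving is large relative to [1]. Relative to the direct argument it is smaller, and it lies entirely in this step, since the telescoping bound and the virtual valuation calculation are the standard ones [2], [6].

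## 3 System Model

We use the model of [1]. There are $n$ routes, and the destination is the auctioneer. The *type* of a route is a pair $(c,d)$. The duration $d$ lies in a finite ordered set, and the cost $c$ lies in a set $\{c_{\min},c_{\min}+1,\ldots,c_{\max}\}$ of nonnegative integers. Any other unit spaced grid reduces to this one, because adding the same constant to all costs and to the winner's payment changes no utility.

The types $t_1,\ldots,t_n$ are drawn independently from a commonly known distribution $f_{c,d}$. In [1] the cost and duration of a route are also independent of each other, but we do not need this.

A mechanism maps the reported profile $t$ to winning probabilities $A_i(t)$ and to payments. The utility of a route is its payment minus the forwarding cost it incurs.

Payments are made after transmission. As in [1, Section 4.1], a route that overstates its duration is therefore exposed and obtains no positive utility. Individual rationality makes such reports unprofitable, and only reports with $d'\le d$ remain to be considered.

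## 4 The Proposed Proof

Fix one route and suppose that the others bid truthfully. Let $a_{c,d}\ge0$ and $p_{c,d}$ be its winning probability and expected payment when it reports $(c,d)$. *Bayesian Incentive Compatibility* (IC) requires

$$p_{c,d}-c\,a_{c,d}\ \ge\ p_{c',d'}-c\,a_{c',d'}\qquad\text{for all } c,c' \text{ and all } d'\le d. \tag{2}$$

We denote this constraint by $(c,d)\to(c',d')$. *Individual Rationality* (IR) requires

$$p_{c,d}-c\,a_{c,d}\ge0\qquad\text{for all }(c,d). \tag{3}$$

We say that $(c',d')$ is *below* $(c,d)$, and write $(c,d)\succeq(c',d')$, if $c'\ge c$ and $d'\le d$. The allocation rule is *monotonic* if

$$(c,d)\succeq(c',d')\ \Rightarrow\ a_{c,d}\ge a_{c',d'}.$$

Subsection 4.1 shows that the payments (1) are feasible, and Subsection 4.2 shows that they are the smallest feasible ones. Subsection 4.3 optimizes the allocation.

### 4.1 Incentive Compatibility Constraints

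Formula (1) can be written as

$$p^*_{c,d}=\sum_{k=1}^{c_{\max}}a_{\max(c,k),\,d}, \tag{4}$$

because the first $c$ terms of this sum all equal $a_{c,d}$.

**Lemma 1.** *If $a$ is monotonic, then $p^*$ satisfies IC and IR.*

*Proof.* Let $(c,d)$ be the true type and $(c',d')$ a report with $d'\le d$. The pair $(\max(c',k),d')$ is below both $(c',d')$ and $(k,d)$. Using the first comparison for $k\le c$ and the second for $k>c$, we get

$$p^*_{c',d'}=\sum_{k=1}^{c_{\max}}a_{\max(c',k),\,d'}\ \le\ c\,a_{c',d'}+\sum_{k=c+1}^{c_{\max}}a_{k,d}. \tag{5}$$

By (1), the last sum equals $p^*_{c,d}-c\,a_{c,d}$, so (5) is (2). That sum is nonnegative, which is (3). ∎

### 4.2 The Optimal Payment Function

The lower bound needs only a few of the constraints, and it does not need monotonicity.

**Lemma 2.** *Let $a$ be any allocation rule. If $p$ satisfies IR and the constraints $(c,d)\to(c+1,d)$ for $c<c_{\max}$, then $p_{c,d}\ge p^*_{c,d}$ for every type.*

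*Proof.* Put $u_{c,d}=p_{c,d}-c\,a_{c,d}$. The constraint $(c,d)\to(c+1,d)$ reads $u_{c,d}\ge a_{c+1,d}+u_{c+1,d}$. Iterating it and using $u_{c_{\max},d}\ge0$ gives $u_{c,d}\ge\sum_{k=c+1}^{c_{\max}}a_{k,d}$. ∎

The main theorem of [1] now follows.

**Theorem 1** ([1, Theorem 2]). *In the model of Section 3, let $a$ be monotonic. Then the payment rule (1) satisfies IC and IR, and every payment rule satisfying IC and IR for $a$ pays each type at least as much. In particular, (1) minimizes $\sum_{c,d}f_{c,d}\,p_{c,d}$ for every distribution $f$.*

*Proof.* Lemma 1 gives feasibility and Lemma 2 gives minimality. ∎

In [1], the minimization is displayed with IR and only the adjacent IC constraints. Lemma 1 verifies all of these, and Lemma 2 uses no others. Hence $p^*$ solves that program as well.

### 4.3 The Optimal Allocation Rule

Assume now that $f_{c,d}>0$ for every type. The hazard rate and the virtual valuation of [1] are

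$$h_{c,d}=\frac{f_{c,d}}{\sum_{j\le c}f_{j,d}},\qquad vv_{c,d}=c+\frac1{h_{c,d}}.$$

The *monotone hazard rate* condition of [1] states that $(c,d)\succeq(c',d')$ implies $h_{c,d}\ge h_{c',d'}$.

We require that exactly one route is selected, that is, $\sum_iA_i(t)=1$. This is the requirement stated in the text of [1, Section 4.3]. The program displayed there has "$\le1$", under which selecting no route would be trivially cheapest.

Let $A^*$ select a route of minimum virtual valuation, breaking ties uniformly at random. The next theorem contains [1, Theorem 3] and the overall optimality claim of [1].

**Theorem 2.** *In the model of Section 3, suppose that $f$ has full support and a monotone hazard rate. Then $A^*$ is monotonic, and with the payments (1) it satisfies IC and IR. Its expected total payment is*

$$\mathbb E\big[\min_i vv_{t_i}\big]-1,$$

*which is the minimum over all IC and IR mechanisms that select exactly one route.*

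*Proof.* Moving a bid upward in $\succeq$ increases neither $c$ nor $1/h_{c,d}$, so it does not increase $vv_{c,d}$. With the other bids fixed, a route's chance of winning under $A^*$ is a nonincreasing function of its virtual valuation. Averaging over the other bids shows that $A^*$ is monotonic, and Lemma 1 gives IC and IR.

Now take any IC and IR mechanism that selects exactly one route, and let $a^i,p^i$ be the rules faced by route $i$. Applying Lemma 2 and collecting the coefficient of each $a^i_{c,d}$, we have

$$\sum_{c,d}f_{c,d}\,p^i_{c,d}\ \ge\ \sum_{c,d}a^i_{c,d}\Big(c\,f_{c,d}+\sum_{j<c}f_{j,d}\Big)=\sum_{c,d}f_{c,d}\,a^i_{c,d}\,(vv_{c,d}-1).$$

Since the types are independent, the right side equals $\mathbb E[A_i(t)(vv_{t_i}-1)]$. Summing over $i$, the expected total payment is at least

$$\mathbb E\Big[\sum_iA_i(t)\,vv_{t_i}\Big]-1\ \ge\ \mathbb E\big[\min_i vv_{t_i}\big]-1.$$

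Both inequalities are equalities for $A^*$ with the payments (1). ∎

The same proof applies if ties go first to the longest duration and are only then broken at random. Bids are then ranked lexicographically by $(vv_{c,d},-d)$, and moving upward in $\succeq$ again cannot worsen the rank.

Note that the competing mechanisms in Theorem 2 need not be symmetric or monotonic. In [1] the optimization is over monotonic rules, and [1, Lemma 5] asserts that IC forces monotonicity. That assertion fails in the duration coordinate: with a single cost level, paying the winner its cost makes every allocation rule IC and IR. Our proof does not need it, because Lemma 2 holds for every rule.

## 5 Numerical Example

Consider two routes whose types are uniform on $\{1,2,3\}\times\{1,2\}$. Then $vv_{c,d}=2c$, so the cheaper route wins. We break ties by the longer duration and then at random. Table 2 lists the winning probabilities and the payments in the form (4).

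**Table 2.** Winning probabilities and payments, in units of $1/12$.

| $c$ | $a_{c,1}$ | $p^*_{c,1}$ | $a_{c,2}$ | $p^*_{c,2}$ |
|---|---|---|---|---|
| 1 | 9 | $9+5+1$ | 11 | $11+7+3$ |
| 2 | 5 | $5+5+1$ | 7 | $7+7+3$ |
| 3 | 1 | $1+1+1$ | 3 | $3+3+3$ |

For the true type $(2,2)$, inequality (5) reads $9+5+1\le9+9+3$ for the report $(1,1)$, and $1+1+1\le1+1+3$ for the report $(3,1)$. In each instance the comparison holds term by term. The first two terms on the right are the expected cost incurred, and the third is the truthful utility.

The expected total payment is $2\cdot\frac16\cdot\frac{76}{12}=\frac{19}{9}$. This agrees with $\mathbb E[\min_i vv_{t_i}]-1=2\cdot\frac{14}{9}-1$.

## 6 Conclusion

We gave a short proof of the optimal payment theorem of [1] under its original assumptions. Once the payment is written as the sum (4), monotonicity yields every incentive constraint through the single estimate (5), and telescoping shows that no smaller payment is possible. The argument needs no classification of misreports, no reduction to adjacent types and no auxiliary graph. With full support, a monotone hazard rate and exactly one selected route, the same two lemmas give the optimality of the entire auction.
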